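\documentclass[twocolumn,showpacs,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spec}{\operatorname{spec}}

\begin{document}

\title{Sharp limits on stabilization by heterogeneous delays in positively
weighted networks with applications to connected vehicle systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The least delay heterogeneity needed to stabilize a uniform equilibrium is
characterized, the infimum being taken over all strongly connected networks of
identical nodes with nonnegative weights of unit row sum. The undelayed part of
the linearized node dynamics is assumed to be stable and is otherwise arbitrary.
Stability is required either at all weaker gains or at all common rescalings of
the delays. Under the first requirement, the search over sizes, topologies,
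weights and delays is proved to be equivalent to a convex problem for one scalar
function. Under the second, and under the first in the limit of long delays,
sharp limits on the ratios of the mean and the longest delay to the shortest one
are given by an extremal problem for one subharmonic function. We solve this
problem in closed form for a first-order connected vehicle model with negative
feedback of gain $g>1$. In particular, the least ratio of mean to shortest delay
that allows stability at all weaker gains tends to $(\sqrt g+1/\sqrt g)/2$ at
long delays.
\end{abstract}

\pacs{02.30.Ks, 02.30.Em, 05.45.Xt, 89.40.Bb}
\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
% Motivation
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Signals in neural, ecological, oscillator and vehicular networks arrive with
delays that differ from link to link. Such a spread can suppress oscillations
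that a common delay would excite \cite{Ata03,MasMar05,EurThiFah05,OmiShi08}.
Szalai and Orosz \cite{SzaOro13} decomposed networks with nonidentical delays
into node-size modes, and observed in a three-vehicle example that the stable
domain can be maximized by tuning the heterogeneity. Their observation raises a
quantitative question. No link can be faster than some latency, so heterogeneity
can only be created by slowing links down. How much extra delay is needed to
stabilize given node dynamics, and which network makes the best use of it? In
this paper we answer this question at the linear level, for identical nodes with
a stable undelayed part, optimizing over all strongly connected networks with
nonnegative weights of unit row sum. We require stability to persist either when
the delayed coupling is weakened or when all delays are rescaled by a common
factor. We will see that without a requirement of this kind the limit can
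disappear.

Without delays, the master stability function separates the topology from the
node dynamics \cite{PecCar98} and identifies optimal networks \cite{NisMot06}.
For a common delay, its stable region becomes a disc when the delay is long
\cite{FluYanDahSch10}, and both fundamental limits \cite{HunKorSzy10} and
numerically optimized topologies \cite{BarMonMot26} are available. For
nonidentical delays the modes depend on the Laplace variable
\cite{SzaOro13,OttRadBacOro18}. They allow one to test a given network, but not
to compare all networks. The closest optimality results known to us concern a
single feedback loop. A sufficiently dispersed gamma distribution of delays is
stable at every negative gain, but a positive latency destroys this property
\cite{OmiShi08}. For a scalar equation with given mean delay, stability with a
single delay implies stability with distributed delays \cite{BerCra15}. The
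largest gain range of a scalar map with finitely many delays is known
\cite{DmiKhaKorSto14}, and the use of conformal maps to optimize gain margins
goes back to Tannenbaum \cite{Tan80}. These results do not cover networks, whose
modes can branch into each other and need not have nonnegative delay
distributions. Our approach is to exchange the roles of time and space. Instead
of following eigenvalues as functions of the Laplace variable, we follow the
growth rate as a function of a complex gain. This function is subharmonic. A
theorem of Bergweiler and Eremenko \cite{BerEre15} lets us turn any function of
the same kind back into a network, in which the loops take equal times but
contain different numbers of links.

We apply the theory to the linearized car-following model of \cite{SzaOro13},
where vehicles exchange their speeds by vehicle-to-vehicle (V2V) communication.
Heterogeneity matters in the negative-feedback half of its stability chart, and
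there we obtain the limits in closed form. When stability is required at all
delay scales, the least mean delay is approached by a ring road on which a
single vehicle has long-range links.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
% General theory
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

As in \cite{SzaOro13}, perturbations $y_i\in\mathbb R^n$ of the uniform
equilibrium obey
\begin{equation}\label{eq:model}
\dot y_i(t)=L\,y_i(t)+R\sum_{j=1}^N a_{ij}\,y_j(t-\tau_{ij})
\end{equation}
for $i=1,\ldots,N$. The real matrices $L$ and $R$ describe a node, and
\emph{$L$ is assumed to be Hurwitz throughout}. A \emph{network} consists of a
size $N$, an irreducible matrix $A=[a_{ij}]$ with nonnegative entries and unit
row sums, and a delay $\tau_{ij}>0$ on every link, that is, wherever $a_{ij}>0$.
Self-links are allowed, and a constant row sum other than one can be absorbed in
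$R$. Let ${\bf w}^{\rm T}A={\bf w}^{\rm T}$ with $\sum_i w_i=1$. The latency,
the mean delay and the longest delay are
\begin{equation}\label{eq:delays}
\tau=\min\tau_{ij},\quad
\bar\tau=\sum w_i\,a_{ij}\,\tau_{ij},\quad
\sigma=\max\tau_{ij},
\end{equation}
all taken over the links \cite{note1}. The ratios $\bar\tau/\tau$ and
$\sigma/\tau$ measure the heterogeneity. Each equals one exactly when the delays
are identical.

The modes of \cite{SzaOro13} are the eigenvalues $\Lambda_k(s)$ of
$B(s)=[a_{ij}\ee^{-s\tau_{ij}}]$. We encode them, and the node, by
\begin{equation}
\Delta(s,z)=\det\big(I-zB(s)\big),\quad H(s)=(sI-L)^{-1}R .
\end{equation}
For $\re s\ge0$ the characteristic function of (\ref{eq:model}) equals
$\det(sI-L)^N\prod_{z\in\spec H(s)}\Delta(s,z)$, with eigenvalues repeated
according to multiplicity. Hence the network is (exponentially) stable if and
only if
\begin{equation}\label{eq:criterion}
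\Delta(s,z)\ne0\quad\text{for } \re s\ge0,\ z\in\spec H(s).
\end{equation}
We call it \emph{gain-stable} if it is stable with $R$ replaced by $\kappa R$
for every $\kappa\in[0,1]$. We call it \emph{scale-stable} if it is stable with
the delays $T\tau_{ij}$ for every $T\ge0$.

Let $S_k$ be the total delay collected in $k$ steps by the stationary Markov
chain with transition matrix $A$. Then $k\tau\le S_k\le k\sigma$ and
\begin{equation}\label{eq:walk}
{\bf w}^{\rm T}B(s)^k\,{\bf 1}=\mathbb E\,\ee^{-sS_k},\qquad
\mathbb E\,S_k=k\bar\tau .
\end{equation}

We first show that a simple family of networks is enough. A \emph{loop function}
is a finite sum
\begin{equation}\label{eq:loop}
F(s,z)=\sum_\mu c_\mu\,z^{k_\mu}\,\ee^{-sT_\mu}
\end{equation}
with $c_\mu>0$, $\sum c_\mu=1$, integers $k_\mu\ge1$ and times $T_\mu>0$.

\begin{lemma}\label{lem:chains}
For every loop function there is a network whose delays are the numbers
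$T_\mu/k_\mu$, whose mean delay is $\sum c_\mu T_\mu/\sum c_\mu k_\mu$, and for
which $\Delta(s,z)=0$ if and only if $F(s,z)=1$.
\end{lemma}

\begin{proof}
Take a chain of $k_\mu$ nodes for each $\mu$. Each node of a chain except the
first listens to its predecessor with weight one. The first node of every chain
listens to the last node of chain $\mu$ with weight $c_\mu$, for all $\mu$. Each
link leaving a node of chain $\mu$ has delay $T_\mu/k_\mu$. In a solution of
${\bf y}=zB(s){\bf y}$ all first nodes carry the same value $y$. This value
determines the others, and the remaining condition is $y=F(s,z)y$. The entries
of ${\bf w}$ on chain $\mu$ equal $c_\mu/\sum_{\mu'}c_{\mu'}k_{\mu'}$, which
gives the mean delay.
\end{proof}

The next lemma is a form of the classical summability of the geometric series in
its Mittag-Leffler star \cite{Har49}.

\begin{lemma}\label{lem:q}
For every compact $K\subset\mathbb C\setminus[1,\infty)$ there is a polynomial
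$q$ with nonnegative coefficients such that $q(0)=0$, $q(1)=1$ and $|q|<1$ on
$K$.
\end{lemma}

\begin{proof}
The solution of $\dot z=z^2-z$ starting at $z_0$ is
$z_0\ee^{-t}/[1-z_0(1-\ee^{-t})]$. The denominator is bounded away from zero for
$z_0\in K$ and $t\ge0$. So these solutions are uniformly bounded, and at some
time $t_1$ all have modulus below $1/2$. Euler's method converges to them
uniformly on $K\times[0,t_1]$. Thus we may take for $q$ the $m$th iterate of
$z\mapsto(1-t_1/m)z+(t_1/m)z^2$ with $m$ large.
\end{proof}

For a compact set $\mathcal P$ of pairs $(L,R)$, each with $L$ Hurwitz, let $X$
consist of the points $(s,\kappa\eta)$ with $\re s\ge0$, $0\le\kappa\le1$ and
$\eta\in\spec H(s)$ for some pair in $\mathcal P$. By (\ref{eq:criterion}), a
network is gain-stable throughout $\mathcal P$ exactly when $\Delta\ne0$ on $X$.

\begin{theorem}[Convex reduction]\label{thm:convex}
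Let $0<\tau_-\le\tau_+\le\infty$ and $\bar\tau>0$. Some network with all delays
in $[\tau_-,\tau_+]$ and mean delay $\bar\tau$ is gain-stable throughout
$\mathcal P$ if and only if some loop function satisfies
\begin{equation}\label{eq:convex}
\begin{gathered}
\tau_-\le T_\mu/k_\mu\le\tau_+,\qquad \sum c_\mu(T_\mu-k_\mu\bar\tau)=0,\\
|F|<1\ \text{ on } X .
\end{gathered}
\end{equation}
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:chains}. Conversely, take such a network
and consider the matrices $Z=zB(s)$ with $(s,z)\in X$. They form a compact set,
because $X$ is closed, $B$ is bounded, $H(s)\to0$ uniformly as $|s|\to\infty$,
and the zero matrix is included. None has an eigenvalue $\lambda\in[1,\infty)$,
since $\Delta$ would then vanish at $(s,z/\lambda)\in X$. Apply
Lemma~\ref{lem:q} to the union of their spectra. The matrices $q(Z)$ form a
compact set with spectral radii below one, so $q(Z)^m\to0$ uniformly by Cauchy's
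formula. For large $m$, therefore,
\[
F(s,z)={\bf w}^{\rm T}q\big(zB(s)\big)^m\,{\bf 1}
\]
has modulus below one on $X$. By (\ref{eq:walk}) it is a convex combination of
the functions $z^k\,\mathbb E\,\ee^{-sS_k}$ with $k\ge1$, so it is a loop
function and satisfies the rest of (\ref{eq:convex}).
\end{proof}

The solutions of (\ref{eq:convex}) form a convex set, in which the size and the
topology of the network no longer appear. To find the limits themselves, we now
remove the variable $s$ as well. Fix one pair $(L,R)$ and let
$\Omega=\{\lambda: L+\lambda R\text{ is Hurwitz}\}$ be its undelayed master
stability region. Define
\begin{equation}\label{eq:sets}
\begin{split}
E_0&=\{\kappa\eta:\ 0\le\kappa\le1,\ \eta\in\spec H(0)\},\\
E_1&=\{0\}\cup\{1/\lambda:\ \lambda\notin\Omega\}.
\end{split}
\end{equation}
Equivalently, $E_1$ consists of $0$ and the eigenvalues of $H(s)$ for
$\re s\ge0$. Both sets are compact and symmetric about the real axis. Both are
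connected: in $E_1$, one reaches $0$ by following an eigenvalue of $H(s+x)$ as
$x\to+\infty$.

We call a pair $(h,\ell)$ with $1\le h<\infty$ and $1\le\ell\le\infty$
\emph{admissible} for a compact set $E$ if there is a subharmonic function $V$
on $\mathbb C$ such that
\begin{subequations}\label{eq:V}
\begin{align}
&V(\bar z)=V(z)\le V(|z|), &&z\in\mathbb C,\label{eq:V1}\\
&V(r)\le\max\{\ln r,\ \ell^{-1}\ln r\}, &&r>0,\label{eq:V2}\\
&V(r)\ge h^{-1}\ln r, &&r\ge1,\label{eq:V3}\\
&V(z)\le0, &&z\in E.\label{eq:V4}
\end{align}
\end{subequations}
These conditions force $V(1)=0$ and $E\cap(1,\infty)=\emptyset$. Admissibility
is preserved when $h$ or $\ell$ is increased. Our main results are the following
two theorems.

\begin{theorem}[All delay scales]\label{thm:scale}
{\rm(a)} If a network is scale-stable, then $1\notin E_1$ and
$(\bar\tau/\tau,\sigma/\tau)$ is admissible for $E_1$.

{\rm(b)} If $1\notin E_1$ and $(h,\ell)$ is admissible for $E_1$, then for every
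$\varepsilon>0$ there is a scale-stable network with
$\bar\tau/\tau\le h+\varepsilon$ and $\sigma/\tau\le\ell+\varepsilon$. For
$\ell=\infty$ it can be a directed ring with additional links into one node.
\end{theorem}

\begin{theorem}[All weaker gains, long latency]\label{thm:gain}
{\rm(a)} If gain-stable networks with $\bar\tau\le h\tau$ and
$\sigma\le\ell\tau$ exist for arbitrarily large latencies $\tau$, then
$1\notin E_0$ and $(h,\ell)$ is admissible for $E_0$.

{\rm(b)} If $1\notin E_0$ and $(h,\ell)$ is admissible for $E_0$, then for every
$\varepsilon>0$ there is a constant $C$ such that, for every $\tau>0$, some
gain-stable network of latency $\tau$ has $\bar\tau\le(h+\varepsilon)\tau+C$ and
$\sigma\le(\ell+\varepsilon)\tau+C$.
\end{theorem}

The proofs use three published results.

(P1) \emph{Compactness} \cite[Theorems 3.2.12 and 3.2.13]{Hor94}. A sequence of
subharmonic functions that is locally uniformly bounded above, and does not tend
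to $-\infty$ locally uniformly, has a subsequence converging in $L^1_{\rm loc}$
to a subharmonic function. If subharmonic $W_\nu$ converge to a subharmonic $V$
in $L^1_{\rm loc}$, then $\limsup\max_K W_\nu\le\max_K V$ for every compact $K$.

(P2) \emph{The Beurling--Nevanlinna estimate} \cite[Sec.~4.5]{Ran95}. Let $W$ be
subharmonic and at most $C>0$ in $|z-z_0|<1$. If $W$ takes a value $\le0$ on
every circle $|z-z_0|=r$, $0\le r<1$, then $W(z)\le2C|z-z_0|^{1/2}$.

(P3) \emph{The Bergweiler--Eremenko theorem} \cite[Theorem 1 and
Appendix]{BerEre15}, which builds on \cite{DeA03}. Let $U\not\equiv-\infty$ be
subharmonic on $\mathbb C$, with $U\le\ln^+|z|$ and
$U(\bar z)=U(z)\le U(|z|)$. Then there are polynomials $f_\nu$ with positive
coefficients such that $(\deg f_\nu)^{-1}\ln|f_\nu|\to U$ in $L^1_{\rm loc}$
\cite{note2}.

We record a consequence of (P1). Suppose that $W_\nu\to V$ in
$L^1_{\rm loc}(\mathbb C)$ and that, for each $r>0$,
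$W_\nu(r)=\max_{|z|\le r}W_\nu$ for large $\nu$. Then
\begin{equation}\label{eq:ridge}
W_\nu(r)\to V(r)=\max_{|z|\le r}V,\qquad r>0 .
\end{equation}
Indeed, averaging over small discs gives $V(z)\le\liminf W_\nu(r)$ for $|z|<r$.
This extends to $|z|\le r$ because $\max_{|z|\le r}V$ is convex in $\ln r$,
hence continuous. On the other hand $\limsup W_\nu(r)\le V(r)$ by (P1).

We begin with the passage from a function $V$ to a network.

\begin{lemma}\label{lem:p}
Let $(h,\ell)$ be admissible for a compact set $E$ with $1\notin E$, and let
$\varepsilon>0$. There is a polynomial $p(z)=\sum_{k=k_0}^d c_kz^k$ of degree
$d$, with $k_0\ge1$, $c_k\ge0$ and $p(1)=1$, such that
\[
|p|<1\text{ on }E,\quad d/p'(1)\le h+\varepsilon,\quad
d/k_0\le\ell+\varepsilon .
\]
\end{lemma}

\begin{proof}
After increasing $\ell$ slightly if necessary, we may assume
$\theta=1/\ell<1$. The function $U=(V-\theta\ln|z|)/(1-\theta)$ is at most
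$\ln^+|z|$ by (\ref{eq:V1}) and (\ref{eq:V2}). It therefore extends
subharmonically across $0$, and (P3) applies to it. Replacing the $f_\nu$ by
powers, we make their degrees tend to infinity. Put $P_\nu=z^{k_\nu}f_\nu$ and
$d_\nu=\deg P_\nu$, with $k_\nu$ chosen so that $k_\nu/d_\nu\to\theta$. Then
$d_\nu^{-1}\ln|P_\nu|\to V$ in $L^1_{\rm loc}$, and (\ref{eq:ridge}) applies to
this sequence.

Since $E$ misses $[1,\infty)$, Lemma~\ref{lem:q} gives $q$ and $\alpha>0$ with
$|q|\le\ee^{-\alpha}$ on $E$. Fix $\delta>0$. By upper semicontinuity there is
$r>1$ such that $\max_{rE}V<\delta$. Define
\[
p_\nu(z)=q(z)^{m_\nu}\,\frac{P_\nu(rz)}{P_\nu(r)},\qquad
m_\nu=\lceil\delta d_\nu/\alpha\rceil .
\]
For large $\nu$ we have $|P_\nu|<\ee^{\delta d_\nu}$ on $rE$ by (P1), and
$P_\nu(r)\ge1$ because $V(r)>0$. So $|p_\nu|<1$ on $E$. Since $\ln P_\nu(r)$ is
convex in $\ln r$,
\[
p_\nu'(1)\ge\frac{rP_\nu'(r)}{P_\nu(r)}
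\ge\frac{\ln[P_\nu(r)/P_\nu(1)]}{\ln r}\ge d_\nu\Big(\frac1h-o(1)\Big),
\]
where the last step uses (\ref{eq:ridge}) and (\ref{eq:V3}). The lowest exponent
of $p_\nu$ exceeds $k_\nu$, and its degree is
$d_\nu[1+\delta\alpha^{-1}\deg q+o(1)]$. Choose $\delta$ small and then $\nu$
large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}(b)]
Take $p$ for $E=E_1$ and apply Lemma~\ref{lem:chains} to
\begin{equation}\label{eq:iso}
F(s,z)=p(z)\,\ee^{-sd\tau}.
\end{equation}
The delays are $d\tau/k$, so the latency is $\tau$, while $\sigma\le d\tau/k_0$
and $\bar\tau=d\tau/p'(1)$. For $\re s\ge0$ and $z\in E_1$ we have $|F|<1$,
whatever the value of $\tau\ge0$. By (\ref{eq:criterion}) the network is
scale-stable.

For the ring, take nodes $1,\ldots,d$. Node $k\ge2$ listens to node $k-1$ with
weight one and delay $\tau$. Node $1$ listens to node $k$ with
\begin{equation}\label{eq:ring}
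a_{1k}=c_k,\qquad \tau_{1k}=(d-k+1)\tau ,
\end{equation}
where $c_k=0$ for $k<k_0$. A solution of ${\bf y}=zB(s){\bf y}$ has
$y_k=(z\ee^{-s\tau})^{k-1}y_1$, so $\Delta=0$ again means that (\ref{eq:iso})
equals one. Here $w_k=(c_k+\cdots+c_d)/p'(1)$, whence
$\bar\tau=\tau+w_1\sum c_k(d-k)\tau=d\tau/p'(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}(b)]
Take $p$ for $E=E_0$, and let $X$ belong to the single pair $(L,R)$. The
spectrum of $H(s)$ is continuous, $H(\infty)=0$ and $p(0)=0$. So there is
$\delta\in(0,1)$ such that $|p(z)|<1$ at all points of $X$ with $|s|\le\delta$
or $|s|\ge1/\delta$. The function $(1+\ee^{-\delta s})/2$ has modulus at most
one for $\re s\ge0$, and less than one on the compact part where
$\delta\le|s|\le1/\delta$. Since $p(z)$ is bounded on $X$, there is an integer
$m$, independent of $\tau$, such that
\begin{equation}\label{eq:smooth}
F(s,z)=p(z)\,\ee^{-sd\tau}\Big(\frac{1+\ee^{-\delta s}}2\Big)^m
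\end{equation}
has modulus below one on $X$. Lemma~\ref{lem:chains} gives the required network,
with $C=m\delta$.
\end{proof}

The opposite passage, from networks to a function $V$, needs two more lemmas.
The first is a variant of Vesentini's theorem on the subharmonicity of the
spectral radius \cite{Ves68}.

\begin{lemma}\label{lem:zeros}
Let $Q$ be an open rectangle and $O$ an open disc. Let $D(s,z)$ be continuous on
$\bar Q\times O$ and holomorphic on $Q\times O$, with $D(\cdot,z)\not\equiv0$
for each $z$. Let $\psi$ be the real part of a polynomial, and suppose that
$\psi(s)\le\psi_0$ at every zero of $D$ with $s\in\partial Q$. Then
\[
W(z)=\max\big(\{\psi_0\}\cup\{\psi(s): s\in\bar Q,\ D(s,z)=0\}\big)
\]
is subharmonic in $O$.
\end{lemma}

\begin{proof}
Compactness of $\bar Q$ makes $W$ upper semicontinuous. The submean inequality
is trivial where $W=\psi_0$. If $W(z_0)>\psi_0$, the maximum is attained at a
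zero $s_0\in Q$ of finite multiplicity. By the residue theorem, the average of
$\psi$ over the zeros that emanate from $s_0$ is harmonic in $z$ near $z_0$.
This average is at most $W$ and equals $W$ at $z_0$, which gives the submean
inequality on small circles.
\end{proof}

\begin{lemma}\label{lem:modes}
In a scale-stable network all modes $\Lambda_k(s)$ with $\re s>0$ lie in
$\Omega$. Equivalently, $\Delta(s,z)\ne0$ for $\re s>0$ and $z\in E_1$.
\end{lemma}

\begin{proof}
Otherwise follow a mode lying outside $\Omega$ along a horizontal ray. It tends
to $0\in\Omega$, so at some $\zeta_0$ with $\re\zeta_0>0$ the matrix
$L+\Lambda_k(\zeta_0)R$ has an eigenvalue $\ii\omega$ with $\omega$ real. Put
\[
\chi(s,\zeta)=\det\big(sI-I_N\otimes L-B(\zeta)\otimes R\big).
\]
Then $\chi(\ii\omega,\cdot)$ vanishes at $\zeta_0$. It does not vanish
identically, since it tends to $\det(\ii\omega I-L)^N$ as $\zeta\to+\infty$. By
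Dirichlet's approximation theorem there are $T_\nu\to\infty$ with
$\ee^{-\ii\omega T_\nu\tau_{ij}}\to1$ on all links. The characteristic function
for the delays $T_\nu\tau_{ij}$ is $\chi(s,T_\nu s)$. At
$s=\ii\omega+\zeta/T_\nu$ it converges to $\chi(\ii\omega,\zeta)$, locally
uniformly in $\zeta$. Hurwitz's theorem yields a root with $\zeta$ near
$\zeta_0$, hence with $\re s>0$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:scale}(a) and \ref{thm:gain}(a)]
Since $A$ has the eigenvalue one, stability at $T=0$ gives $1\in\Omega$, that
is, $1\notin E_1$. Likewise $\Delta(0,1)=0$, so gain-stability gives
$1\notin E_0$.

We treat admissibility in both cases by means of a sequence of networks with
$\bar\tau_\nu\le h\tau_\nu$ and $\sigma_\nu\le\ell\tau_\nu$, and numbers
$M_\nu\to\infty$. For Theorem~\ref{thm:scale} the network is fixed,
$(h,\ell)=(\bar\tau/\tau,\sigma/\tau)$ and $M_\nu=\nu$. For
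Theorem~\ref{thm:gain} we have $\tau_\nu\to\infty$ and take
$M_\nu=\sqrt{\tau_\nu}$. Let $B_\nu(s)$ and $\Delta_\nu(s,z)$ denote $B$ and
$\Delta$ of the $\nu$th network evaluated at $s/\tau_\nu$.

\emph{Step 1: real zeros.} For real $x$, the Perron root of $B_\nu(x)$ is
$\rho_\nu(x)=\lim_k[{\bf w}^{\rm T}B_\nu(x)^k{\bf 1}]^{1/k}$. It is continuous
and strictly decreasing. By (\ref{eq:walk}) and Jensen's inequality,
\begin{equation}\label{eq:perron}
\ee^{-x\bar\tau_\nu/\tau_\nu}\le\rho_\nu(x)\le
\max\{\ee^{-x},\ee^{-x\sigma_\nu/\tau_\nu}\}.
\end{equation}
Let $x_\nu(r)$ be the solution of $r\rho_\nu(x)=1$. By (\ref{eq:perron}),
$|x_\nu(r)|\le|\ln r|$, and $x_\nu$ satisfies the bounds (\ref{eq:V2}) and
(\ref{eq:V3}). Moreover $\Delta_\nu(x_\nu(r),r)=0$. Every zero of $\Delta_\nu$
satisfies
\begin{equation}\label{eq:dominant}
\re s\le x_\nu(|z|),
\end{equation}
because the spectral radius of $B_\nu(s)$ is at most $\rho_\nu(\re s)$.

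\emph{Step 2: the function $V$.} Writing $M=M_\nu$, we discard high frequencies
by choosing
\begin{gather*}
\psi_\nu(s)=\re\Big(s+\frac{s^2}{4M}\Big),\\
Q_\nu=\{|\re s|<M,\ |\operatorname{Im}s|<4M\}.
\end{gather*}
On the left, top and bottom sides of $Q_\nu$ we have $\psi_\nu\le-3M/4$. For
$|z|<\ee^M$ there are no zeros of $\Delta_\nu$ on the right side.
Lemma~\ref{lem:zeros}, with $D=\Delta_\nu$ and $\psi_0=-3M/4$, gives a
subharmonic function $W_\nu$ in $|z|<\ee^M$, and $W_\nu(\bar z)=W_\nu(z)$. We
have $\psi_\nu(s)\le\psi_\nu(\re s)$, and $\psi_\nu$ increases on $[-M,M]$. So
(\ref{eq:dominant}) and the maximum principle show that
\[
\max_{|z|\le r}W_\nu=W_\nu(r)=x_\nu(r)+\frac{x_\nu(r)^2}{4M}
\]
whenever $|\ln r|<M$. Thus the $W_\nu$ are locally uniformly bounded above and
vanish at $z=1$. By (P1) and a diagonal argument, a subsequence converges in
$L^1_{\rm loc}(\mathbb C)$ to a subharmonic $V$. By (\ref{eq:ridge}) it
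satisfies (\ref{eq:V1})--(\ref{eq:V3}). In particular $V\le0$ on the closed unit
disc.

\emph{Step 3: the bound on $E$.} Let $z_0$ be a point of the relevant set $E_1$
or $E_0$ with $|z_0|>1$. It suffices to prove
\begin{equation}\label{eq:holder}
W_\nu(z)\le C\big(|z-z_0|+o(1)\big)^{1/2}
\end{equation}
uniformly in $|z-z_0|<1/2$, with $C$ independent of $\nu$. Averaging over a disc
about $z_0$, letting $\nu\to\infty$ and then shrinking the disc gives
$V(z_0)\le0$.

In the scale-stable case, Lemma~\ref{lem:modes} shows that $W_\nu\le0$ on $E_1$.
This set is connected and contains $0$ and $z_0$, so (P2) gives
(\ref{eq:holder}).

In the gain-stable case, $z_0$ lies on a segment $[0,\eta_0]$ with
$\eta_0\in\spec H(0)$. A Puiseux series provides an eigenvalue $\eta(s)$ of
$H(s)$ with $\eta(0)=\eta_0$, holomorphic in a small right half-disc and
continuous on its closure. Let $Q_\nu^+$ be the part of $Q_\nu$ where $\re s>0$.
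Since $M_\nu/\tau_\nu\to0$, the ratio $\beta_\nu(s)=\eta(s/\tau_\nu)/\eta_0$
tends to one uniformly on $\bar Q_\nu^+$. For large $\nu$, apply
Lemma~\ref{lem:zeros} on $Q_\nu^+$ and $|z|<\ee^M/2$ with
\[
D(s,z)=\Delta_\nu\big(s,\beta_\nu(s)z\big),\quad\psi=\psi_\nu,\quad\psi_0=0 .
\]
The boundary condition holds as before, since $\psi_\nu\le0$ on the imaginary
axis. Also $D(\cdot,z)\not\equiv0$, since its zeros are zeros of
$\det[I-(z/\eta_0)B_\nu(s)\otimes H(s/\tau_\nu)]$, which is holomorphic for
$\re s>0$ and tends to one at infinity. The resulting subharmonic function
$\widetilde W_\nu$ is at most $\frac54\ln^+(2|z|)$. It vanishes on $[0,\eta_0]$
by gain-stability. So (P2) gives $\widetilde W_\nu(z)\le C|z-z_0|^{1/2}$ for
$|z-z_0|<1$. If $W_\nu(z)>0$, this value is attained at some $s\in\bar Q_\nu^+$,
and then $W_\nu(z)\le\widetilde W_\nu(z/\beta_\nu(s))$. This proves
(\ref{eq:holder}).
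\end{proof}

For the mean delay, the limit can be expressed by a conformal invariant. Let $E$
be $E_0$ or $E_1$, assume that it misses $[1,\infty)$, and let $K$ be its union
with the closed unit disc. Let $G$ be the Green function of the unbounded
component of $\mathbb C\setminus K$ with pole at infinity, extended by zero.
Since $K$ is connected, $G$ is continuous and subharmonic, and $G\le\ln^+|z|$.
Near $z=1$ the boundary of $K$ is a circular arc, so the outward derivative
$G'(1)$ exists and lies in $(0,1]$.

\begin{theorem}[Conformal formula]\label{thm:green}
Under these assumptions admissible pairs exist, and each satisfies
\begin{equation}\label{eq:green}
h\ge1/G'(1).
\end{equation}
If every circle $|z|=r>1$ either misses $E$ or meets it in an arc (possibly a
point) centered at $-r$, then $(1/G'(1),\infty)$ is admissible.
\end{theorem}

\begin{proof}
If $q$ from Lemma~\ref{lem:q}, applied to $E$, has degree $d$, then
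$V=d^{-1}\ln|q|$ shows that $(d,d)$ is admissible. Any $V$ in (\ref{eq:V}) is
nonpositive on $K$ and at most $\ln^+|z|$. So $V\le G$ by the maximum principle,
and (\ref{eq:V3}) gives (\ref{eq:green}).

For the last claim we use a standard reflection argument. Let
$0<\vartheta\le\pi$, let $z^*$ be the mirror image of $z$ in the line through
$0$ and $\ee^{\ii\vartheta/2}$, and let $\Pi$ be the side of this line that
contains $1$. For $z\in\Pi$ we have $\re z^*<\re z$, so $z\in K$ implies
$z^*\in K$. Hence $G(z^*)-G(z)$ is bounded and subharmonic in $\Pi\setminus K$,
and vanishes on its finite boundary. It is therefore nonpositive, which gives
$G(r\ee^{\ii\vartheta})\le G(r)$. Thus $G$ satisfies (\ref{eq:V1}), and $G(r)$
is convex in $\ln r$. It follows that $G(r)\ge G'(1)\ln r$, so $V=G$ satisfies
(\ref{eq:V}) with $h=1/G'(1)$ and $\ell=\infty$.
\end{proof}

In terms of the master stability region, Theorems~\ref{thm:scale} and
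\ref{thm:green} read as follows. A scale-stable network exists if and only if
$\Omega$ contains the segment $[0,1]$. With identical delays, in contrast,
$\Omega$ must contain the open unit disc, as one sees from Lemma~\ref{lem:modes}
and the mode $\ee^{-s\tau}$. Let $\Phi$ map the component of
$\Omega\cap\{|\lambda|<1\}$ that contains $0$ conformally onto the unit disc,
with $\Phi(0)=0$. Then every scale-stable network has
$\bar\tau/\tau\ge1/|\Phi'(1)|$, and under the arc condition this bound is sharp.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
% Connected vehicle dynamics
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now turn to the car-following model of \cite{SzaOro13}, with any number of
vehicles. The speed perturbations obey
\begin{equation}\label{eq:cars}
\dot{\tilde v}_i(t)=a\,\tilde v_i(t)+b\sum_{j=1}^N a_{ij}\,\tilde v_j(t-\tau_{ij}),
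\end{equation}
where we take $a<0$ \cite{note3}. If $|b|<|a|$, every network is stable by
(\ref{eq:criterion}). If $b\ge|a|$, none is, because the Perron root of $B(x)$
equals $(x-a)/b$ at some $x\ge0$. We therefore study negative feedback of gain
$g=b/a>1$. Then $H(s)=-g/(1+s/|a|)$, so $E_0=[-g,0]$, and $E_1$ is the closed
disc with this diameter. In the $(a,b)$ chart, the stable domain of a
gain-stable network contains the segment from $(a,0)$ to $(a,b)$. That of a
scale-stable network contains the open ray from the origin through $(a,b)$.

To state the result we define, for $1<\ell<\infty$,
\begin{equation}\label{eq:Psi}
\begin{gathered}
\Psi(\zeta)=\ln\Big|\frac{\ell u+1}{\ell u-1}\Big|
-\frac1\ell\ln\Big|\frac{u+1}{u-1}\Big|,\\
u=\Big(\frac{\zeta}{\zeta+\ell^2-1}\Big)^{1/2},\qquad \re u\ge0 .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:cars}
Consider (\ref{eq:cars}) with $a<0$ and $g=b/a>1$.

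{\rm(a)} Every gain-stable network satisfies
\begin{equation}\label{eq:law}
\bar\tau+\frac1{|a|}\ \ge\ \frac\tau2\Big(\sqrt g+\frac1{\sqrt g}\Big).
\end{equation}
The infimum of $\bar\tau/\tau$ over gain-stable networks of latency $\tau$ tends
to $(\sqrt g+1/\sqrt g)/2$ as $\tau\to\infty$.

{\rm(b)} The infimum of $\bar\tau/\tau$ over scale-stable networks is
\begin{equation}\label{eq:wedge}
\frac\varphi\pi\,\tan\frac\varphi2\,\tan\frac{\pi(\pi-\varphi)}{2\varphi},
\qquad\varphi=\arccos\Big(-\frac1g\Big),
\end{equation}
and it is approached by the rings (\ref{eq:ring}).

{\rm(c)} Let $1<\ell<\infty$. A pair $(h,\ell)$ admissible for $E_0$ exists if
and only if $\Psi(g+1)\ge0$. One admissible for $E_1$ exists if and only if
$\Psi\big((g+1)^2\big)+\ln(1+2/g)\ge0$.
\end{theorem}

\begin{proof}
Both sets satisfy the arc condition of Theorem~\ref{thm:green}.

(a) For $E_0$, the map $z+1/z$ takes the complement of $K$ onto that of
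$[-g-1/g,2]$. The Green function of an interval gives
\[
\sinh\frac{G(r)}2=\frac2{\sqrt g+1/\sqrt g}\,\sinh\frac{\ln r}2,\qquad r\ge1 .
\]
Hence $1/G'(1)=(\sqrt g+1/\sqrt g)/2$. In view of Theorem~\ref{thm:gain}(b), it
remains to prove (\ref{eq:law}). The zeros of
$D(s,z)=\Delta\big(s,z/(1+s/|a|)\big)$ with $\re s\ge0$ satisfy
$|1+s/|a||\le|z|\ee^{-\tau\re s}$, so they are bounded for bounded $z$. Let
$W(z)$ be their largest real part, or zero if there are none.
Lemma~\ref{lem:zeros}, with $\psi=\re s$, $\psi_0=0$ and large rectangles
adjoining the imaginary axis, shows that $W$ is subharmonic. It satisfies
$\tau W\le\ln^+|z|$ and vanishes on $E_0$ by gain-stability, so $\tau W\le G$.
For $r>1$ there is $x>0$ at which $r$ times the Perron root of $B(x)$ equals
$1+x/|a|$. By Jensen's inequality as in (\ref{eq:perron}),
$r\ee^{-\bar\tau x}\le\ee^{x/|a|}$. Thus
$G(r)\ge\tau x\ge\tau\ln r/(\bar\tau+1/|a|)$, and $r\to1$ gives (\ref{eq:law}).

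(b) For $E_1$, the variable $\lambda=1/z$ turns the complement of $K$ into the
circular segment $|\lambda|<1$, $\re\lambda>\cos\varphi$. The map
$\xi=(\ee^{\ii\varphi}-\lambda)/(\lambda\ee^{\ii\varphi}-1)$ takes it onto the
sector $-\varphi<\arg\xi<0$, with $\xi(1)=1$, $|\xi'(1)|=\cot(\varphi/2)$ and
$\xi(0)=\ee^{-\ii(\pi-\varphi)}$. The power $\xi^{\pi/\varphi}$ opens the sector
into the lower half-plane and places the pole at $\ee^{-\ii\vartheta}$, where
$\vartheta=\pi(\pi-\varphi)/\varphi$. The Green function of the half-plane has
normal derivative $\cot(\vartheta/2)$ at $1$. So
$G'(1)=(\pi/\varphi)\cot(\varphi/2)\cot(\vartheta/2)$, and
Theorems~\ref{thm:scale} and \ref{thm:green} give the claim.

(c) Put $\theta=1/\ell$ and $J=[1-\ell^2,0]$. The function $\Psi$ is continuous
and zero on $J$, and harmonic off $J\cup\{1\}$. It equals $-\ln|\zeta-1|+O(1)$
near $1$ and $-\theta\ln|\zeta|+O(1)$ near infinity. At an interior point of $J$
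we have $u=\ii y$, and the derivative of $\Psi$ with respect to $\re u$ is
$2\theta/(\theta^2+y^2)-2\theta/(1+y^2)>0$. So $\Psi$ is subharmonic across $J$,
the endpoints being removable. For real $\zeta<1-\ell^2$ we have $u>1$, and
$\Psi=2\operatorname{artanh}(\theta/u)-2\theta\operatorname{artanh}(1/u)<0$ by
convexity. With $\zeta=1+g/z$, define
\[
U_0(z)=\Psi(\zeta),\qquad
U_1(z)=\tfrac12\Psi(\zeta^2)+\tfrac12\ln\Big|\frac{\zeta+1}{\zeta-1}\Big| .
\]
The singularities of $U_1$ at $\zeta=-1$ cancel. The sets $E_0$ and $E_1$
correspond to $\zeta\le0$ and $\re\zeta\le0$. Hence $U_j\le0$ on $E_j$ for
$j=0,1$, where for $j=1$ we use the maximum principle.

Each $U_j$ is subharmonic on $\mathbb C$, and equals $\ln|z|+O(1)$ near infinity
and $\theta\ln|z|+O(1)$ near zero. It is harmonic except at zero and on an arc
$\Gamma_j\subset E_j$, on which it vanishes. If $V$ satisfies (\ref{eq:V}) for
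$E_j$, then $V-U_j$ is subharmonic off $\Gamma_j\cup\{0\}$, bounded above near
zero and infinity, and nonpositive on $\Gamma_j$. So $V\le U_j$, and
$U_j(1)\ge0$.

Conversely, up to a constant, $U_j$ is the logarithmic potential of a measure
that is symmetric about the real axis and lies in $\re z\le0$. For $\re\xi\le0$
the polynomial $(z-\xi)(z-\bar\xi)$ has nonnegative coefficients, so $U_j$
satisfies (\ref{eq:V1}). Then $U_j(r)$ is convex in $\ln r$, with slopes between
$\theta$ and $1$. If $U_j(1)\ge0$, the function $V=U_j-U_j(1)$ therefore
satisfies (\ref{eq:V}) with $h=\ell$. The stated conditions are $U_0(1)\ge0$ and
$U_1(1)\ge0$.
\end{proof}

A small amount of heterogeneity goes a long way. With identical long delays the
critical gain is one. To double it, the mean delay need only exceed a long
latency by about $6.1\%$ for gain-stability. For scale-stability,
(\ref{eq:wedge}) gives $2/\sqrt3$, an excess of about $15.5\%$. For $\ell=2$ the
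first condition in (c) reduces to $u^2\le3/4$, that is, to $g\le8$. Thus, at
long latency, no network with delays between $\tau$ and $2\tau$ is gain-stable
at a given $g>8$, while $g=8$ is reached with $\sigma/\tau\le2+\varepsilon$ for
any $\varepsilon>0$. For comparison, a scalar map with the delays $1$ and $2$
has the limit $3$ \cite{DmiKhaKorSto14}.

Networks also outperform ordinary distributed delays. Suppose that a mode of a
scale-stable network is the Laplace transform of a probability distribution on
$[\tau,\infty)$ with mean $\bar\tau$, as in mean-field models.
Lemma~\ref{lem:modes} and continuity give $\re\Lambda(\ii\pi/\tau)\ge-1/g$.
Since $\cos\pi x\le-1+\pi(x-1)$ for $x\ge1$, this forces
$\bar\tau/\tau-1\ge(1-1/g)/\pi$, which is of first order in $g-1$. Expanding
(\ref{eq:wedge}) shows instead that the optimal excess is asymptotic to
$[2(g-1)]^{3/2}/(6\pi)$ as $g\to1$. For $g$ near one, therefore, no nearly
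optimal network has such a mode. Modal distributions with weights of both signs,
like those found in \cite{SzaOro13}, are not subject to the first-order bound.

Some requirement such as gain-stability is essential for these limits. Take
$p(z)=z^{d-1}(z+g)/(1+g)$ with $d\ge2$, which vanishes at $0$ and at $H(0)$. The
construction (\ref{eq:smooth}), applied with $\kappa=1$ only, gives a network
that is stable at the prescribed point $(a,b)$ and has
$\sigma\le d\tau/(d-1)+C$. So at long latency, arbitrarily little relative
heterogeneity stabilizes any one negative gain. By (\ref{eq:law}), such a
network must lose stability at some weaker gain.

Heterogeneity helps with positive gains too, once the vehicles have an actuator
lag $\epsilon>0$. With cruise gain $\gamma>0$ and relative-velocity gain
$\beta>0$ one has $H(s)=\beta/(\epsilon s^2+s+\gamma+\beta)$, so
$[0,1]\subset\Omega$. If $\epsilon\beta^2>\gamma+\beta$, then $|H(\ii\omega)|>1$
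at $\omega^2=(\gamma+\beta)/\epsilon$, and no network with identical delays is
scale-stable. By Theorems~\ref{thm:scale} and \ref{thm:green}, a suitable ring
(\ref{eq:ring}) is. In this ring each vehicle follows its predecessor, and one
vehicle also uses V2V signals. It holds these back so that every loop through it
has the same total communication delay.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
% Discussion
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In summary, we have characterized how far delay heterogeneity can stabilize the
linear system (\ref{eq:model}) with Hurwitz $L$, over all strongly connected
networks with nonnegative weights of unit row sum. At any latency, the design of
a gain-stable network is a convex problem. For scale-stability, and for
gain-stability at long latency, the trade-off between the shortest, mean and
longest delays is governed by the extremal problem (\ref{eq:V}). The node enters
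it only through its undelayed master stability region or its static gains,
respectively. For the first-order vehicle model the resulting limits are
explicit.

Several questions remain open. The lower bounds hold on every prescribed graph,
but they are shown to be sharp only when the graph and its weights may be
chosen. We have not bounded the size of a nearly optimal network, or its
sensitivity to errors in the weights and delays. Nodes with a neutral mode, such
as vehicles that regulate their headway, and synchronous periodic orbits are
also outside the present results.

\begin{thebibliography}{99}
\bibitem{note1} If $A$ also has unit column sums, then $w_i=1/N$ and $\bar\tau$
is the average link delay weighted by $a_{ij}$. The chain networks in
Theorems~\ref{thm:scale}(b) and \ref{thm:gain}(b) can be chosen in this class:
perturb $p$ to have rational coefficients, and repeat chains until all $c_\mu$
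are equal.
\bibitem{note2} Theorem 1 of \cite{BerEre15} states that the Riesz measure of
$U$, which has mass at most one here, is a weak limit of normalized zero
counting measures of polynomials with positive coefficients. Its Appendix shows
that the potentials then converge as distributions, up to additive constants. We
absorb these constants in $f_\nu$. For subharmonic functions, convergence as
distributions is equivalent to convergence in $L^1_{\rm loc}$ \cite{Hor94}.
\bibitem{note3} Because our row sums equal one, our $b$ is twice the parameter
$b$ of the three-vehicle example in \cite{SzaOro13}.
\end{thebibliography}

\end{document}
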